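\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dopt}{D^{*}}
\newcommand{\Dlin}{D^{\mathrm{lin}}}

\title{Crossing the Cut: The Cost of Fresh Addresses in Continuous Global Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With fixed address codes, a virtual node needs exactly $nd$ real coordinates to route $n$ payloads of width $d$. We study what it needs when the addresses are fresh keys in $\R^p$. The write may be any continuous permutation-invariant map, and the read may see all the keys. First, \emph{the keys are paid for although both sides know them}: for all $p\ge2$ the optimal size is $\Theta(n(p+d))$. Second, \emph{the price is arithmetic}. For $p=3$ and every even $d$, the optimal size is $nd+2\nu_\ell(n!)$ up to an additive $2$, where $\ell$ is the least prime not dividing $d/2$ and $\nu_\ell$ is the $\ell$-adic valuation. For every odd $p\ge3$ and every prime $\ell$, the same law with $(p-1)\nu_\ell(n!)$ holds on an arithmetic progression of widths. Third, \emph{multiplicative memory is not optimal}. At these widths, for odd $\ell$, piecewise-linear maps attain the law, while the best write that is linear in the payloads has an overhead larger by a factor tending to $(\ell-1)/2$ as $n\to\infty$. The constructions are existential and bound the state size only.
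\end{abstract}

\section{Introduction}

A virtual node shortens the paths of a message-passing network, but everything that uses the shortcut has to fit into its state. The Two-Radius task isolates this form of oversquashing \cite{alon,mishayev}: $n$ sources hold payloads, $n$ targets ask for them, and a few global states are the only connection between the two sides.

Marcoccia \cite{source} studies how these states should be organized. With $n$ fixed address codes and real payloads of width $d$, an additive memory needs $nd$ coordinates for exact recovery, and $nd$ suffice \cite[Proposition 3.8]{source}. A multiplicative memory provides the same routing with fewer parameters, and the codes need only $O(\log n)$ dimensions. The semantic routing experiment of that paper goes beyond this theory, because its keys are continuous and are resampled for every graph.

We ask how far the bound $nd$ can be raised for such \emph{fresh} keys. Counting suggests that it cannot be raised at all. The targets already hold the keys, so the sources could sort by key and send the payloads in that order. But sorting points of $\R^p$ is discontinuous for $p\ge2$, and neural networks are continuous. In the plane there is a way around this when $d$ is even: treat keys and payloads as complex numbers, and send the $nd$ real coefficients of the interpolating polynomial. We show that for $p\ge3$ there is no such way around, and we determine the cost.

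\paragraph{Contributions.}
All results concern continuous permutation-invariant writes. In the upper bounds the read sees all the keys.
\begin{itemize}
\item \textbf{The order of the cost.} The optimal size is $\Theta(n(p+d))$ for all $n,p\ge2$ and $d\ge1$. The lower bound holds at any depth and for any worst-case error below $1/2$. It persists for keys with a constant margin once $p\ge C\log n$, for an absolute constant $C$ (Section~\ref{sec:order}).
\item \textbf{A law that is exact up to two coordinates.} For odd $p$ and under a congruence condition on $d$, the overhead beyond $nd$ is $(p-1)\nu_\ell(n!)$ plus at most $2$, for an explicit prime $\ell$. For $p=3$ this settles every even $d$ (Section~\ref{sec:law}).
\item \textbf{A separation between piecewise-linear and linear writes.} For odd $p$ and $d$ divisible by a suitable power of two, linear writes pay asymptotically $(p-1)/2$ coordinates per key. Smooth writes with Lipschitz exact reads pay at least as much. For suitable $d$, ReLU maps pay an arbitrarily small fraction of this (Section~\ref{sec:linear}).
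\end{itemize}

\section{The Oversquashing Cut with Fresh Keys}

\paragraph{The task.}
Throughout, $n,p\ge2$ and $d\ge1$. Source $i$ holds a key $k_i$ and a payload $v_i\in[-1,1]^d$. Target $i$ holds $k_i$ and must output $v_i$. The keys range over
\[
K_\delta=\{k\in([-1,1]^p)^n:\ \|k_i-k_j\|_\infty\ge\delta\text{ for all }i\ne j\}.
\]

\begin{definition}[Memories]
A \emph{memory of size $D$} on $K_\delta$ consists of
\begin{itemize}
\item a continuous write $E:K_\delta\times[-1,1]^{nd}\to\R^D$, invariant under permutations of the pairs $(k_i,v_i)$, and
\item an arbitrary read $F:K_\delta\times\R^D\to\R^{nd}$.
\end{itemize}
Its \emph{error} is $\sup_{k,v}\|F(k,E(k,v))-v\|_\infty$, and it is \emph{exact} if the error is zero. We write $\Dopt=\Dopt(n,p,d)$ for the least size of an exact memory that is available for every $\delta>0$. We write $\Dlin$ for the same quantity with writes $E(k,v)=A(k)v$ that are linear in the payloads.
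\end{definition}

\paragraph{What the definition covers.}
Take a continuous permutation-equivariant network on Two-Radius, without source or target identifiers. Concatenate the states of its central nodes, virtual nodes and memory rows over all layers. The result is a write, and the target outputs depend only on it and on the keys. So a lower bound on $D$ bounds the total global state of every such network.

The multiplicative memory of \cite{source} stores $\sum_i\phi(k_i)v_i^\top\in\R^{M\times d}$, which is linear in $v$. Its normalizer depends only on the keys and tells our read nothing new. Exact recovery therefore requires $Md\ge\Dlin$.

\paragraph{Why the keys matter.}
Let $B_n$ be the space of $n$-element subsets of $\R^p$. Assignments of a vector in $\R^d$ to each point form a vector bundle $W\to B_n$ of rank $nd$. It is the sum of $d$ copies of the permutation bundle $\xi$. The bundle is twisted, because moving two keys around each other exchanges their payloads. An exact write is a continuous function on the unit cubes of $W$ that is injective on each fiber. The overhead $\Dopt-nd$ is the room needed to undo the twist.

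\section{The Cost of Fresh Addresses}

Let $\nu_\ell(m)$ be the exponent of the prime $\ell$ in $m$, and let $s_\ell(n)$ be the sum of the base-$\ell$ digits of $n$. Legendre's formula reads
\[
\nu_\ell(n!)=\sum_{i\ge1}\lfloor n/\ell^i\rfloor=\frac{n-s_\ell(n)}{\ell-1}.
\]

\subsection{Every prime gives a lower bound}
\label{sec:order}

For a prime $\ell$, put $\iota=1$ if $\ell=2$ and $\iota=2$ otherwise. Put $\mu=(\ell-1)/\iota$.

\begin{theorem}[Lower bound at a prime]
\label{thm:lower}
Let $a\ge0$ be an integer with $\iota a\le p-1$. Suppose that
\begin{enumerate}
\item[(i)] some power of $\ell$ larger than $a$ divides $\mu d+a$, or
\item[(ii)] $a<\ell$ and $\ell$ does not divide $\mu d(\mu d+1)\cdots(\mu d+a-1)$.
\end{enumerate}
Then, for all sufficiently small $\delta$, every memory on $K_\delta$ with error below $1/2$ has size
\[
D\ \ge\ nd+\iota a\,\nu_\ell(n!).
\]
\end{theorem}

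\paragraph{Proof sketch.}
Arrange the keys in clusters of $\ell$, then clusters of $\ell$ clusters, and so on. There are $\nu_\ell(n!)$ clusters in total, and each one contributes $\iota a$ to a Borsuk--Ulam obstruction. If $D$ is too small, then $\ell$ payload assignments that sum to zero, one of which has norm one, receive the same state. Appendix~\ref{app:lower} has the proof.

\medskip
For $p\ge3$, take $a=1$ and an odd prime $\ell>d$. Then (ii) holds, so the overhead grows linearly in $n$ for every fixed $d$. The prime $2$ gives the order of the total size.

\begin{theorem}[All dimensions]
\label{thm:all}
For all $n,p\ge2$ and $d\ge1$,
\[
\max\Big\{nd,\ \frac{p+d}{2}\,\nu_2(n!)\Big\}\ \le\ \Dopt\ \le\ \Dlin\ \le\ nd+(p-1)\nu_2(n!)+1.
\]
For small $\delta$, the lower bound holds for every error below $1/2$.
\end{theorem}

The next bound does not use nearly equal keys.

\begin{proposition}[Constant margin]
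\label{prop:margin}
Let $p>p_0=\lfloor36\ln n\rfloor+1$. Consider a memory defined on the tuples of unit keys with $|\langle k_i,k_j\rangle|\le2/3$ for $i\ne j$. If its error is below $1/2$, then $D\ge\lfloor n/2\rfloor(p-p_0)$.
\end{proposition}

For scalar payloads and $p=2p_0$, fixed codes need $n$ coordinates, while fresh codes of margin $1/3$ need $\Omega(n\log n)$. The logarithmic address dimension of \cite{source} thus reappears as a factor in the state size.

\subsection{The exact law}
\label{sec:law}

Let $p\ge3$ be odd. Define
\[
e_2=\#\{1\le i\le p-1:\ i\equiv0,1,2,4\bmod 8\},\qquad e_r=\frac{p-1}{2}\quad\text{for odd primes }r.
\]
We say that the width $d$ \emph{absorbs} the prime $r$ if $r^{e_r}$ divides $d$.

\begin{theorem}[The first unabsorbed prime sets the cost]
\label{thm:main}
Let $p\ge3$ be odd, and let $\ell$ be the least prime that $d$ does not absorb. Then for every $n$,
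\begin{equation}
\Dopt\le nd+(p-1)\nu_\ell(n!)+2.
\label{eq:upper}
\end{equation}
If $\ell$ is odd, this size is achieved with a piecewise-linear write and a piecewise-linear equivariant read, and both can be computed exactly by ReLU networks.

Suppose in addition that
\begin{enumerate}
\item[(A)] some power of $\ell$ that is at least $p$ divides $(\ell-1)d+p-1$, or
\item[(B)] $\ell$ is odd, $\ell>(p-1)/2$, and $\ell$ does not divide $d(d-2)\cdots(d-p+3)$.
\end{enumerate}
Then for every $n$,
\begin{equation}
\Dopt\ge nd+(p-1)\nu_\ell(n!).
\label{eq:lower}
\end{equation}
For small $\delta$, this lower bound holds for every error below $1/2$.
\end{theorem}

\paragraph{Proof sketch.}
The lower bound is Theorem~\ref{thm:lower} with $\iota a=p-1$. For the upper bound with $\ell$ odd, treat each payload as a small displacement of its key in $\R^d$. The input becomes a point of a manifold of dimension $nd$, and it is enough to map this manifold into $\R^D$ in a locally injective way.

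A smooth immersion needs a normal vector bundle. A piecewise-linear immersion of codimension at least three needs only a normal spherical fibration, and this can be built one prime at a time. Absorbed primes contribute nothing. At an odd prime $r$, each unit of codimension removes $r-1$ degrees of obstructions, and $B_n$ has no mod $r$ cohomology above degree $(p-1)(r-1)\nu_r(n!)$. Appendix~\ref{app:upper} has the proof.

\begin{corollary}[Instances of the law]
\label{cor:three}
\begin{enumerate}
\item[(a)] Let $p=3$, let $d$ be even, and let $\ell$ be the least prime not dividing $d/2$. Then for every $n$,
\[
0\ \le\ \Dopt-nd-2\nu_\ell(n!)\ \le\ 2.
\]
\item[(b)] For every odd $p\ge3$ and every prime $\ell$, there is an infinite arithmetic progression of widths $d$ whose least unabsorbed prime is $\ell$ and for which \eqref{eq:upper} and \eqref{eq:lower} both hold.
\end{enumerate}
\end{corollary}

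\begin{proof}
(a) Here $e_2=2$, and $e_r=1$ for odd $r$, so $\ell$ is the least unabsorbed prime. If $d\equiv2\bmod4$, then $\ell=2$ and (A) holds. Otherwise (B) holds.

(b) Fix $t$ with $\ell^t\ge p$. By the Chinese remainder theorem, we can require $r^{e_r}\mid d$ for all primes $r<\ell$ together with $\ell^t\mid(\ell-1)d+p-1$. Then $\nu_\ell(d)=\nu_\ell(p-1)$, and we check that this is less than $e_\ell$. For odd $\ell$ we have $\nu_\ell(p-1)=\nu_\ell(e_\ell)<e_\ell$. For $\ell=2$, the count defining $e_2$ includes every power of two below $p$, so $2^{e_2}\ge p$. Hence $\ell$ is unabsorbed and (A) holds.
\end{proof}

\subsection{What linear, smooth and pooled memories pay}
\label{sec:linear}

\begin{theorem}[Linear writes pay half of each key]
\label{thm:linear}
Let $p\ge3$ be odd, and let $d$ absorb $2$. Then
\[
\Dlin\le nd+\frac{p-1}{2}(n-1)+1.
\]
For every prime $r$ with $d+\frac{p-1}{2}\le r\le n$,
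\[
\Dlin\ge nd+\frac{p-1}{2}(r-1).
\]
In particular, for fixed $p$ and $d$, the ratio $(\Dlin-nd)/n$ tends to $(p-1)/2$.
\end{theorem}

\begin{proposition}[Smooth writes are no better]
\label{prop:smooth}
Consider an exact memory on $K_\delta$. Suppose that the derivative $\partial_vE(k,0)$ exists and is continuous in $k$, and that each $F(k,\cdot)$ is Lipschitz. Then $K_\delta$ has an exact linear memory of the same size.
\end{proposition}

\begin{proof}
Exactness gives $\|v\|\le L_k\|E(k,v)-E(k,0)\|$, where $L_k$ is the Lipschitz constant. So $A(k)=\partial_vE(k,0)$ is injective. The write $A(k)v$ inherits permutation invariance from $E$, and a left inverse of $A(k)$ reads it.
\end{proof}

For an odd prime $\ell$ and the widths of Corollary~\ref{cor:three}(b), Theorems~\ref{thm:main} and~\ref{thm:linear} give
\[
\lim_{n\to\infty}\frac{\Dlin-nd}{\Dopt-nd}=\frac{\ell-1}{2}.
\]
The optimal ReLU reads are Lipschitz. By Proposition~\ref{prop:smooth}, the advantage therefore comes from the kinks of the write.

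As an example, take $p=3$, $d=12$ and $n=127$. The optimal overhead is between $62$ and $64$ coordinates. The best linear write has overhead $126$ or $127$.

If there is only one pooling step and each target decodes alone, almost all keys must be stored in full.

\begin{proposition}[One pooled state with separate reads]
\label{prop:pooled}
Let $z=\sum_i\psi(k_i,v_i)\in\R^D$ with $\psi$ continuous. Suppose that $F(k_j,z)=v_j$ for all payloads and all $n$-tuples of distinct keys in a nonempty open subset of $\R^p$. Suppose also that $F(k,\cdot)$ is continuous at the state of every input containing the key $k$. Then $D\ge(n-1)(p+d)$.
\end{proposition}

\begin{proof}
Let $X$ and $X'$ be inputs with $n-1$ pairs each and the same sum $z_0$. We show that every $(k,v)\in X$ belongs to $X'$.

If $X'$ contains a pair $(k,v')$, add the same pair with an unused key to both inputs. Reading at $k$ gives $v=v'$.

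Otherwise pick $v'\ne v$. Adding $(k,v')$ to $X'$ gives $F(k,z_0+\psi(k,v'))=v'$. Adding $(k',v')$ to $X$, for $k'\ne k$ close to $k$, gives $F(k,z_0+\psi(k',v'))=v$. Letting $k'\to k$ gives a contradiction.

So the sum is injective on inputs with $n-1$ pairs. Restrict their keys to disjoint small balls and apply invariance of domain.
\end{proof}

\begin{table}[t]
\centering
\caption{Overhead per source, $(D-nd)/n$ as $n\to\infty$, for keys in $\R^3$. The last row assumes a single memory for all tuples of distinct keys.}
\begin{tabular}{@{}lccccc@{}}
\toprule
Payload width $d$ & $2$ & $4$ & $12$ & $60$ & $420$\\
Least prime not dividing $d/2$ & $2$ & $3$ & $5$ & $7$ & $11$\\
\midrule
Optimal write & $2$ & $1$ & $1/2$ & $1/3$ & $1/5$\\
Best linear write & $2$ & $1$ & $1$ & $1$ & $1$\\
One pooled state, separate reads & $\ge3$ & $\ge3$ & $\ge3$ & $\ge3$ & $\ge3$\\
\bottomrule
\end{tabular}
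\end{table}

\paragraph{Scope and trade-offs.}
The upper bounds give the read all the keys and do not count communication among the targets. They show that no argument based on the cut alone can improve the lower bounds. They say nothing about network size, the size of Lipschitz constants, or training.

The exact law needs (A) or (B) and an odd $p$. For general parameters, Theorem~\ref{thm:all} leaves a factor that tends to at most two as $n\to\infty$. The separation concerns the overhead. It occurs at widths $d\ge p$, where $nd$ is the larger part of the state.

\section{Related Work}

\paragraph{Oversquashing and set encodings.}
The capacity bounds of \cite{source} count bits, or use invariance of domain with fixed codes. Discrete retrieval structures need essentially no space for their keys \cite{dp}, so the overhead found here is specific to continuous writes.

Dym, Lawrence and Siegel show that point sets have no continuous canonical order \cite{dls}. Our results quantify one consequence of this. Latent-dimension bounds for Deep Sets, such as \cite{sns}, concern a sum-pooled encoder whose decoder does not see the points. The nearest bound we know with a decoder that retains the context is \cite[Proposition 27]{alvarez}. It applies the Borsuk--Ulam theorem to a varying rank-one projection, which is essentially our case $n=2$, $d=1$.

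\paragraph{Regular maps and configuration spaces.}
For linear writes with $d=1$, our lower-bound problem is the bundle problem behind $k$-regular maps. Cohen and Handel \cite{ch} and Chisholm \cite{chisholm} bounded it with Stiefel--Whitney classes. Further bounds, and corrections to earlier ones, are in \cite{bcclz}. Our nested clusters at the prime $2$ are the epicycle configurations of that literature. The lower bound in Theorem~\ref{thm:linear} adapts the Chern class argument of \cite{bclz}.

Those works bound linear embeddings. At odd primes their bounds fail for general continuous writes, as Theorem~\ref{thm:main} shows. We use instead a parametrized Borsuk--Ulam argument in the manner of Dold \cite{dold}, with classes that go back to Wu \cite{wu}.

The absorption exponents come from the order of $\xi$, computed by Cohen, Cohen, Kuhn and Neisendorfer \cite{cckn}. The flexibility of piecewise-linear maps in codimension three is classical, and we use it in the form due to Rourke and Sanderson \cite{rs}. To our knowledge, the matching bounds of Theorem~\ref{thm:main} and the resulting separation are new.

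\section{Discussion and Conclusion}

With fixed addresses, the payloads determine the size of a global memory. With fresh addresses, continuity and permutation invariance add a cost, even when the targets know every key. In the cases we settle, that cost is set by the first prime that the payload width fails to absorb. A write that is linear in the payloads keeps paying for large primes, whereas a piecewise-linear write pays little for them. We leave open the exact overhead outside conditions (A) and (B), and whether small networks can realize the piecewise-linear advantage.

\section*{Reproducibility Statement}
The paper contains no experiments. Appendix~\ref{app:facts} states the published results on which the proofs rest, beyond textbook algebraic topology. Appendices~\ref{app:lower}--\ref{app:linear} contain the remaining proofs.

\appendix

\section{Results Used from Topology}
\label{app:facts}

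Let $C_n$ be the space of ordered $n$-tuples of distinct points in $\R^p$, so that $B_n=C_n/S_n$.

\begin{description}
\item[(T1)] $C_n$ equivariantly deformation retracts to a finite free $S_n$-complex of dimension $(p-1)(n-1)$ \cite[Theorem 3.13]{bz}.

\item[(T2)] For a prime $\ell$ and the cyclic subgroup $H\le S_\ell$ of order $\ell$, the map $H^i(BH;\F_\ell)\to H^i(C_\ell/H;\F_\ell)$ is injective for $i\le(p-1)(\ell-1)$ \cite{cohen}, \cite[Theorem 6.1]{blz}.

\item[(T3)] Let $r$ be a prime, and suppose that $r=2$ or that $p$ is odd. The ring $\bigoplus_nH_*(B_n;\F_r)$ is generated by classes with $r^m$ points and degree at most $(p-1)(r^m-1)$, for $m\ge0$ \cite{cohen}. A partition of $n$ into powers of $r$ has at least $s_r(n)$ parts. Hence
\[
H^i(B_n;\F_r)=0\qquad\text{for } i>(p-1)(r-1)\nu_r(n!).
\]

\item[(T4)] For odd $p$, the class $[\xi]-n\in\widetilde{KO}(B_n)$ has order $\prod_{r\le n}r^{e_r}$, where the product is over primes \cite[Theorem 1.1]{cckn}.

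\item[(T5)] For even $h\ge4$, the groups $\pi_{i+h-1}(S^{h-1})$ with $i>0$ are finite. At an odd prime $r$, their map to the stable stem $\pi_i^s$ is an isomorphism for $i<h(r-1)-2$ and is onto for $i=h(r-1)-2$ \cite{serre}.

\item[(T6)] Let $h\ge3$. If the spherical fibration of a stable PL (piecewise-linear) bundle over a finite polyhedron has a representative with fiber $S^{h-1}$, then the bundle is the stabilization of a block bundle of rank $h$. This is the stability theorem $G_h/\widetilde{PL}_h\simeq G/PL$ \cite[part III, Theorem 1.10]{rs}. The total space of a rank $h$ block bundle over a compact PL manifold is a compact PL manifold that deformation retracts to its zero section. The given bundle is the normal block bundle of that section \cite{rs}.

\item[(T7)] A PL manifold without boundary whose stable tangent bundle is trivial has a compatible smooth structure with stably trivial tangent bundle \cite{hm}. A parallelizable smooth $m$-manifold without compact components immerses in $\R^m$ \cite{hirsch}. A piecewise-smooth immersion of a finite complex in $\R^m$ can be approximated by a PL immersion \cite[\S\S8--9]{munkres}.
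\end{description}

We also use two standard facts. A stably trivial vector bundle is trivial if its rank exceeds the homotopy dimension of the base. Localization of simply connected spaces at a prime preserves fibrations with nilpotent fiber. For a finite complex $X$ and a simply connected infinite loop space $Y$, it also localizes the group $[X,Y]$ \cite{hmr}.

\section{Lower-Bound Proofs}
\label{app:lower}

Fix a prime $\ell$, and take cohomology with coefficients in $\F_\ell$. Let $\Gamma=\Z/\ell$ act by cyclic shifts on $R=\{y\in\R^\ell:\sum_by_b=0\}$. For $\ell=2$, $R$ is the sign representation $L$. For odd $\ell$, identify $R$ with the complex representation $L\oplus L^2\oplus\cdots\oplus L^\mu$, where $L$ is the standard character. Let $t\in H^\iota(B\Gamma)$ be the Euler class of $L$. Then $H^*(B\Gamma)$ is a free $\F_\ell[t]$-module.

Let $V$ be a real vector bundle of rank $N$ over a finite complex $X$. Write $e(V)$ for the mod $\ell$ Euler class of $V\otimes R$ over $X\times B\Gamma$:
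\[
e(V)=\sum_iw_i(V)\,t^{N-i}\quad(\ell=2),
\qquad
e(V)=\prod_{b=1}^{\mu}\sum_ic_i(V\otimes\C)\,(bt)^{N-i}\quad(\ell\text{ odd}).
\]
The coefficient of $t^{\mu N}$ is a unit and the other coefficients are nilpotent. So after inverting $t$ we can write
\[
e(V)^{-1}=\sum_{\iota\mid i}\beta_i(V)\,t^{-\mu N-i/\iota},\qquad\beta_i(V)\in H^i(X).
\]
Call $V$ \emph{essential} if $\kappa=\dim X$ is divisible by $\iota$ and $\beta_\kappa(V)\ne0$. Its \emph{height} is then $\sigma=\mu N+\kappa/\iota$.

Euler classes are multiplicative. Hence a product of essential bundles over the product of their bases is essential, because its top class $\beta$ is the cross product of theirs.

\subsection{Collisions}

\begin{lemma}[Essential bundles force collisions]
\label{lem:collision}
Let $V$ be essential, with a continuous norm on its fibers. Let $f$ be a continuous map from its unit disc bundle to $\R^D$, where $D<N+\kappa/(\ell-1)$. Then some fiber contains $u_1,\dots,u_\ell$ with
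\[
\sum_bu_b=0,\qquad\max_b\|u_b\|=1,\qquad f(u_1)=\dots=f(u_\ell).
\]
\end{lemma}

\begin{proof}
The tuples satisfying the first two conditions form the sphere bundle $\Sigma$ of $V\otimes R$. Suppose that none of them satisfies the third. Subtracting the mean from $(f(u_b))_b$ gives a nowhere-zero $\Gamma$-equivariant map $\Sigma\to\R^D\otimes R$.

The Euler class of $\R^D\otimes R$ is a unit times $t^{\mu D}$, so $t^{\mu D}$ vanishes on $E\Gamma\times_\Gamma\Sigma$. By the Gysin sequence, $t^{\mu D}=e(V)\gamma$ for some $\gamma\in H^*(X\times B\Gamma)$. Thus $t^{\mu D}e(V)^{-1}$ has no negative powers of $t$. It contains the nonzero term $\beta_\kappa(V)t^{\mu D-\sigma}$, so $\mu D\ge\sigma$. Since $\iota\mu=\ell-1$, this contradicts the assumption on $D$.
\end{proof}

\subsection{Adding one level of clusters}

Let $\iota a\le p-1$, and let $H$ be a second copy of $\Z/\ell$. Let $Y\subset C_\ell$ be the skeleton of dimension $\iota a(\ell-1)$ of the complex in (T1). Let $x\in H^\iota(Y/H)$ be the Euler class of the standard character of $H$. Restriction to a skeleton is injective in its top degree, so (T2) gives $x^{a(\ell-1)}\ne0$.

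\begin{lemma}[Cluster step]
\label{lem:cluster}
Let $V\to X$ be essential of height $\sigma$, and suppose that $\binom{\sigma+a-1}{a}\not\equiv0\bmod\ell$. Then
\[
V'=Y\times_HV^\ell\ \longrightarrow\ X'=Y\times_HX^\ell
\]
is essential of height $\ell\sigma+a(\ell-1)$.
\end{lemma}

\begin{proof}
The complex $X'$ has dimension $\kappa'=\ell\kappa+\iota a(\ell-1)$, and $V'$ has rank $\ell N$. This gives the stated height once we show that $\beta_{\kappa'}(V')\ne0$.

Let $P:H^m(T)\to H^{\ell m}(Y\times_HT^\ell)$ be Steenrod's external power, in degrees $m$ divisible by $\iota$ \cite[Chapter VII]{se}. It is natural and multiplicative. It sends the Thom class of a bundle $U$ (complex if $\ell$ is odd) to that of $Y\times_HU^\ell$, as one checks on a fiber. So it does the same for Euler classes.

Take $T=X\times B\Gamma$. Let $\widetilde P$ be $P$ followed by pullback along the map $X'\times B\Gamma\to Y\times_HT^\ell$ given by the diagonal of $B\Gamma$. Then $\widetilde P(e(V))=e(V')$. Also $\widetilde P(t)$ is the Euler class of $L$ tensored with the regular representation of $H$, so
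\[
\widetilde P(t)=\prod_{c\in\F_\ell}(t+cx)=t^\ell-x^{\ell-1}t.
\]

The class $g=t^\sigma e(V)^{-1}$ is a polynomial in $t$. It lies in $H^\kappa(X\times B\Gamma)$ and has constant term $\beta_\kappa(V)$. Applying $\widetilde P$ to $e(V)g=t^\sigma$ gives
\[
e(V')^{-1}=\widetilde P(g)\;t^{-\ell\sigma}\sum_{i\ge0}\binom{\sigma+i-1}{i}\Big(\frac xt\Big)^{i(\ell-1)}.
\]
The class $\widetilde P(g)$ has total degree $\ell\kappa$. Its components therefore have degree at most $\ell\kappa$ on $X'$. The component of degree exactly $\ell\kappa$ is its restriction to a point of $B\Gamma$, which is $P(\beta_\kappa(V))$. The terms with $i>a$ vanish because of the dimension of $Y$. Hence
\[
\beta_{\kappa'}(V')=\binom{\sigma+a-1}{a}\,x^{a(\ell-1)}\,P(\beta_\kappa(V)).
\]

Choose mod $\ell$ cellular cycles $y$ on $Y/H$ and $z$ on $X$ on which $x^{a(\ell-1)}$ and $\beta_\kappa(V)$ take the value $1$. The chain $z^{\otimes\ell}$ is $H$-invariant. So $y\otimes z^{\otimes\ell}$ is a cycle of $C_*(Y)\otimes_HC_*(X)^{\otimes\ell}$, the cellular chain complex of $X'$. The class $x^{a(\ell-1)}P(\beta_\kappa(V))$ takes the value $\pm1$ on it, and is therefore nonzero.
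\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Start with $V_0=\R^d$ over a point $X_0$. It is essential of height $\sigma_0=\mu d$. Repeat the construction of Lemma~\ref{lem:cluster} to obtain $V_m\to X_m$. Then $\dim X_m=\iota a(\ell^m-1)$, and the heights satisfy $\sigma_m+a=\ell^m(\mu d+a)$. The lemma applies at every step if
\[
\binom{\ell^m(\mu d+a)-1}{a}\not\equiv0\pmod\ell\qquad\text{for all }m\ge0.
\]
Under (i), the upper entry has the base-$\ell$ digit $\ell-1$ in every position where $a$ has a nonzero digit, so Lucas' theorem applies. Under (ii), the same argument covers $m\ge1$, and the case $m=0$ is the hypothesis. Thus every $V_m$ is essential.

There are maps $c_m:X_m\to B_{\ell^m}$ that pull $W$ back to $V_m$. Given $c_m$, set
\[
c_{m+1}[y;x_1,\dots,x_\ell]=\bigcup_{b=1}^{\ell}\big(y_b+\varepsilon c_m(x_b)\big).
\]
By compactness, the union is disjoint for a small fixed $\varepsilon>0$.

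Write $n$ as a sum of $s_\ell(n)$ powers of $\ell$, and place the corresponding configurations far apart. This gives a map from a product $X$ of the $X_m$ to $B_n$. The pullback of $W$ is essential of rank $nd$, and
\[
\dim X=\iota a\,(n-s_\ell(n))=\iota a(\ell-1)\nu_\ell(n!).
\]
After rescaling, the image lies in $K_\delta/S_n$ for all small $\delta$.

An invariant write defines a continuous map on the unit disc bundle for the maximum norm. If $D<nd+\iota a\nu_\ell(n!)$, Lemma~\ref{lem:collision} gives one key tuple and $\ell$ payload assignments with the same state. In some coordinate, one assignment equals $\pm1$. The assignments sum to zero, so another one has the opposite sign in that coordinate. The read returns the same answer for both, and its error is at least $1/2$. \qed

\subsection{The lower bounds in Theorems~\ref{thm:all} and~\ref{thm:main}}

For Theorem~\ref{thm:all}, take $\ell=2$. The choice $a=0$ gives $D\ge nd$. Let $2^b$ be the largest power of two not exceeding $p+d-1$, so that $2^b\ge(p+d)/2$. If $2^b<d$, then already $nd\ge2^b\nu_2(n!)$. Otherwise $a=2^b-d$ satisfies (i), and $D\ge nd+a\nu_2(n!)\ge2^b\nu_2(n!)$.

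For Theorem~\ref{thm:main}, take $a=(p-1)/\iota$. Then $\iota(\mu d+a)=(\ell-1)d+p-1$, so (A) implies (i). For odd $\ell$ we have $2(\mu d+i)\equiv-(d-2i)\bmod\ell$, so (B) implies (ii). \qed

\subsection{Proof of Proposition~\ref{prop:margin}}

By \cite[Lemma 3.2]{source}, there are $n$ unit vectors $c_b\in\R^{p_0}$ with $|\langle c_b,c_{b'}\rangle|\le1/3$ for $b\ne b'$. Put $p'=p-p_0$. Let $2^s$ be the least power of two that is at least $d$. Let $a\ge0$ be the largest multiple of $2^s$ below $p'$. Then $a\ge p'-2d$, and $\binom{d+a-1}{a}$ is odd by Lucas' theorem.

For $b\le\lfloor n/2\rfloor$, use the two keys $(c_b,\pm y_b)/\sqrt2$, where $y_b$ ranges over $S^a\subset\R^{p'}$. If $n$ is odd, add one fixed key of the same form with an unused $c_b$. All inner products between different keys are at most $2/3$ in absolute value.

Take $\ell=2$. Each pair of keys gives a bundle over $\R P^a$ with $e=t^d(t+x)^d$. Its class $\beta_a=\binom{d+a-1}{a}x^a$ is nonzero, so it is essential. Apply Lemma~\ref{lem:collision} to the product, and conclude as in the proof of Theorem~\ref{thm:lower}. This gives
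\[
D\ge nd+a\lfloor n/2\rfloor\ge\lfloor n/2\rfloor(2d+a)\ge\lfloor n/2\rfloor\,p'. \qquad\qed
\]

\section{The Piecewise-Linear Construction}
\label{app:upper}

We prove \eqref{eq:upper}. For $\ell=2$ it follows from the upper bound of Theorem~\ref{thm:all}, which is proved in Appendix~\ref{app:linear}.

Let $\ell$ be odd. Then $d$ absorbs $2$, so $d$ is even, $W$ is orientable, and $d\ge2^{e_2}\ge p$. By (T4), the stable class of $W$ has finite order, and all prime factors of this order lie in $[\ell,n]$.

If $\ell>n$, then $W$ is stably trivial, and we put $h=0$. Otherwise put
\[
h=(p-1)\nu_\ell(n!)+2,
\]
which is even and at least $4$. We construct a memory of size $nd+h$.

\subsection{A small normal fibration}

\begin{lemma}
\label{lem:fibration}
If $\ell\le n$, the stable spherical fibration of $-W$ has a representative with fiber $S^{h-1}$.
\end{lemma}

\begin{proof}
Let $BSG$ classify stable oriented spherical fibrations. Let $SF_{h-1}$ be the monoid of based self-maps of $S^{h-1}$ of degree one. It suffices to lift the classifying map $B_n\to BSG$ along $BSF_{h-1}\to BSG$.

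On $\pi_{i+1}$, for $i>0$, this last map is the stabilization $\pi_{i+h-1}(S^{h-1})\to\pi_i^s$. Both classifying spaces are simply connected with finite homotopy groups. Each is therefore weakly equivalent to the product of its localizations, and we can lift at each prime $r$ separately.

Let $r<\ell$. The classifying map has order prime to $r$, and $[B_n,BSG_{(r)}]$ is an $r$-group. So the $r$-component is null-homotopic, and it lifts.

Let $r\ge\ell$, so that $r$ is odd. By (T5), the relative homotopy groups $\Pi_i$ of the localized map are finite $r$-groups that vanish for $i<h(r-1)$. The obstructions to lifting lie in $H^i(B_n;\Pi_i)$. The coefficients are untwisted, because $BSG_{(r)}$ is simply connected. Since $\nu_r(n!)\le\nu_\ell(n!)$, the remaining degrees satisfy
\[
i\ge h(r-1)>(p-1)(r-1)\nu_r(n!).
\]
These obstruction groups vanish by (T3).
\end{proof}

\subsection{A locally injective map}

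Let $Q$ be the space of $n$-element subsets of $\R^d$ whose projections to the first $p$ coordinates are pairwise distinct. It is a manifold of dimension $nd$, with affine charts obtained by ordering the points. The projection $Q\to B_n$ is a homotopy equivalence. A tangent vector assigns a vector of $\R^d$ to each point, so the tangent bundle of $Q$ is the pullback of $W$.

Fix $\delta>0$. For $k\in K_\delta$, $v\in[-1,1]^{nd}$ and $0<\varepsilon\le\delta/4$, define
\[
q_\varepsilon(k,v)=\{(k_i,0)+\varepsilon v_i:\ 1\le i\le n\}\in Q.
\]
For fixed $k$, the map $v\mapsto q_\varepsilon(k,v)$ is injective, because the $n$ points stay in disjoint boxes. All these sets lie in a compact polyhedron $Z\subset Q$. Choose a compact PL submanifold $Q_0\subset Q$ of codimension zero with $Z$ in its interior.

If $h=0$, let $T=Q_0$. Otherwise, by Lemma~\ref{lem:fibration} and (T6), there is a block bundle of rank $h$ over $Q_0$ that is stably inverse to the tangent bundle. Let $T$ be its total space.

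In both cases $T$ is a compact PL manifold of dimension $nd+h$. It deformation retracts to $Q_0$ and contains $Z$ in its interior. Its stable tangent bundle restricts on $Q_0$ to the sum of the tangent and normal bundles of $Q_0$, so it is trivial.

By (T7), the interior of $T$ has a compatible smooth structure with stably trivial tangent bundle. The interior has no compact components, so its homotopy dimension is less than $nd+h$. It is therefore parallelizable, and it immerses smoothly in $\R^{nd+h}$. Approximate this immersion by a PL immersion on a finite subcomplex containing $Z$. By restriction we obtain a locally injective PL map
\[
f:Z\to\R^{nd+h}.
\]

\subsection{The write and the read}

Since $Z$ is compact, $f$ is injective on every subset of sufficiently small diameter. Choose $\varepsilon$ so small that this applies to $q_\varepsilon(k,[-1,1]^{nd})$ for every $k\in K_\delta$. Set
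\[
E(k,v)=f(q_\varepsilon(k,v)).
\]
This write is permutation-invariant, piecewise linear, and injective in $v$ for each $k$.

The map $(k,v)\mapsto(k,E(k,v))$ is thus a PL embedding of a compact polyhedron. Its inverse, followed by projection to $v$, is PL on the image. It extends to a continuous map $F_0$ on the whole Euclidean space with finitely many affine pieces. The average
\[
F(k,z)=\frac1{n!}\sum_{\pi\in S_n}\pi^{-1}F_0(\pi k,z)
\]
is equivariant and piecewise linear. It is exact, because $E(\pi k,\pi v)=E(k,v)$.

The write extends in the same way. Continuous maps with finitely many affine pieces are Lipschitz and are computed exactly by ReLU networks \cite[Theorem 2.1]{arora}. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Linear-Write Proofs}
\label{app:linear}

An exact linear write of size $D$ is the same as an injective bundle map from $W$ to the trivial bundle $\R^D$ over $K_\delta/S_n$.

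For $h$ odd and $N\ge2$ even, let $\Phi_{N,h}=SO(N+h)/SO(h)$ be the Stiefel manifold of $N$-frames in $\R^{N+h}$. It is a simple space and is $(h-1)$-connected. It is an iterated bundle with fibers $SO(h+2i+2)/SO(h+2i)$, for $0\le i<N/2$. Each fiber is the unit tangent bundle of an even-dimensional sphere. After inverting $2$, it is equivalent to $S^{2h+4i+1}$. Hence
\begin{equation}
\pi_m(\Phi_{N,h})\text{ is a finite $2$-group for }m\le2h.
\label{eq:stiefel}
\end{equation}
The same holds for the stable space $SO/SO(h)$.

\subsection{The upper bound in Theorem~\ref{thm:all}}

Let $h$ be the least odd integer with $h\ge(p-1)\nu_2(n!)$. The bundle $W$ contains a trivial line, given by equal payloads. If $nd$ is odd, split off this line and store it in one coordinate. It remains to embed a bundle of even rank $N$ in $\R^{N+h}$. This asks for a section of a bundle with fiber $\Phi_{N,h}$.

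We have $\nu_2(n!)\ge(n-1)/2$, so by (T1) the base has homotopy dimension at most $2h$. The obstructions therefore lie in $H^{m+1}(B_n;\pi_m\Phi_{N,h})$ for $h\le m<2h$.

By \eqref{eq:stiefel}, the coefficients are finite $2$-groups. The fundamental group acts on them through $\pi_0O(N)=\Z/2$. Such a module has a filtration whose quotients are trivial modules $\F_2$. Since $m+1>(p-1)\nu_2(n!)$, all the obstruction groups vanish by (T3). \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Put $j=(p-1)/2$.

\paragraph{Upper bound.}
Let $h$ be the least odd integer with $h\ge j(n-1)$. By (T1), $B_n$ has homotopy dimension at most $2h$. By (T4), the map $B_n\to BSO$ classifying $-W$ has odd order. It is therefore null-homotopic after localization at $2$, and it lifts to the homotopy pullback
\[
\mathcal P=BSO\times_{BSO_{(2)}}BSO(h)_{(2)}.
\]

On fibers over $BSO$, the map $BSO(h)\to\mathcal P$ is the localization of $SO/SO(h)$ at $2$. By \eqref{eq:stiefel}, it is $2h$-connected. So the classifying map lifts to $BSO(h)$.

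We obtain a vector bundle $\eta$ of rank $h$ such that $W\oplus\eta$ is stably trivial. Since $d\ge p$, the rank of this sum exceeds $(p-1)(n-1)$, so the sum is trivial. Thus $\Dlin\le nd+h\le nd+j(n-1)+1$.

\paragraph{Lower bound.}
The prime $r$ is odd, because $d\ge4$. Let $r$ of the keys range over $Y/H$, with $Y$ as in Appendix~\ref{app:lower} for $\ell=r$ and $a=j$. Fix the other keys far away, and rescale. For small $\delta$, this family lies in $K_\delta/S_n$.

A linear memory of size $nd+h$ gives a complement $\eta$ of rank $h$ to $W$ over this family. Modulo $r$, the complexified regular representation of $H$ has total Chern class $\prod_{c\in\F_r}(1+cx)=1-x^{r-1}$. Hence $\eta\otimes\C$ has total Chern class $(1-x^{r-1})^{-d}$, and
\[
c_{j(r-1)}(\eta\otimes\C)=\binom{d+j-1}{j}\,x^{j(r-1)}.
\]
The binomial coefficient is nonzero modulo $r$, because $d+j-1<r$. The power of $x$ is nonzero by (T2). So $h\ge j(r-1)$.

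By the prime number theorem, the largest prime $r\le n$ is $(1-o(1))n$, which gives the limit. \qed

\end{document}
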